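# How Strategy Proof Can Max Nash Welfare Be in Low-Rank 'At Most One' Markets?

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarce items are often divided among people who want at most one (AMO) unit of each. Kroer and Peysakhovich showed that maximizing Nash welfare under these preferences (AMO-EG) is strategy proof in the large when valuations have low rank. We ask how fast the incentive to misreport can vanish. With $N$ buyers, fixed rank $d\ge2$ and bounded supplies, the average relative gain from misreporting to AMO-EG is $O(N^{-2/(d+1)})$ in every market. Our main result is a matching lower bound. If a mechanism guarantees every buyer a $1-c_0N^{-2/(d+1)}$ fraction of her AMO-EG utility, then in some rank $d$ market a constant fraction of the buyers can gain $c_0N^{-2/(d+1)}$.

For fixed $d\ge4$ and supplies at most $s$, where $s$ is at most a small multiple of $N$, the tight rate is $N^{-2/(d+1)}+(s/N)^{2/(d-1)}$. If in addition types are i.i.d., values have bounded ratio and $d\ge6$, the rate under the worst distribution is $(s/N)^{2/(d-1)}$, up to a logarithmic factor when $s<\log N$. With bounded supplies, the worst-case average gain under AMO-EG vanishes exactly when $d=o(\log N)$.

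## 1 Introduction

Universities assigning seats in courses and platforms recommending scarce goods must allocate without money, and a second copy of an item is useless to the person who receives it. Kroer and Peysakhovich (2019) propose to maximize the product of utilities subject to this 'at most one' (AMO) constraint. The resulting convex program, AMO-EG, is Pareto optimal and can be solved at scale.

AMO-EG relies on reported valuations, and it can be manipulated. Kroer and Peysakhovich show that the problem disappears in the limit when the market has low rank, meaning that each value is an inner product of $d$-dimensional buyer and item vectors. Their theorem has no rate. They search numerically for profitable misreports in finite markets, and note that the search cannot exclude larger ones.

This leaves two questions. How large must a market be before lying stops paying? And could another mechanism deliver nearly the same utilities with much better incentives?

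Our main contribution is a pair of lower bounds which show that AMO-EG is essentially the best possible. They apply to every mechanism whose utilities are close enough to those of AMO-EG. The mechanism need not be anonymous, Pareto optimal, price based or efficiently computable. We match the bounds by a new analysis of AMO-EG. For fixed rank $d\ge2$ and bounded supplies, making the average gain at most $\epsilon$ in every market takes on the order of $\epsilon^{-(d+1)/2}$ buyers.

The two lower bounds correspond to two reasons to lie. First, a buyer can move prices. This gives the rate $N^{-2/(d+1)}$, even when everyone has the twins that Kroer and Peysakhovich use to obtain an equilibrium. Second, a buyer who already holds a full unit of an item can understate her value for it. With supply $s$ and $d\ge4$ this gives the rate $(s/N)^{2/(d-1)}$, up to a logarithm for small $s$, even when buyers are i.i.d. and know only their own types.

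## 2 Related Work

There is a long literature on incentives in large markets, going back to Roberts and Postlewaite (1976). Azevedo and Budish (2019) introduce strategy proofness in the large and give rates for fixed finite sets of types and outcomes. Cole and Tao (2016) study the efficiency of large market games, and Nguyen (2026) and Echenique et al. (2026) study large-market incentives in other assignment models. In our setting the numbers of types and items grow with $N$ while each supply may stay constant. The closest result is the limit theorem of Kroer and Peysakhovich (2019), and we know of no earlier rate in terms of rank. Comparing a mechanism's worst-case rate with that of all others follows Satterthwaite and Williams (2002), who did so for the inefficiency of double auctions.

In general markets, misreporting to Nash welfare maximization can at most double a buyer's utility. See Chen et al. (2012) for linear markets and Tröbst and Vazirani (2024) for matching markets. Cole et al. (2013) ask what fraction of her Nash utility a truthful mechanism can guarantee to every buyer, which is the benchmark we use. Bei et al. (2023) extend their impossibility result to approximately truthful mechanisms. In those lower bounds each buyer has a favorite item of her own, so the rank grows with $N$. Ours hold at fixed rank.

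Our upper bounds use two known tools: the peeling of geometric coresets (Agarwal et al., 2008) and uniform convergence for convex functions (Chizat et al., 2020). Our lower bounds use the convexity of truthful utilities (Rochet, 1987) and multiscale transport in the style of Ajtai et al. (1984).

## 3 Theory

There are $N$ buyers and $M$ items. Item $j$ has integer supply $1\le s_j\le s$, and buyer $i$ has a nonzero valuation $v_i\in\mathbb R^M_+$. An **allocation** is a matrix $x\in[0,1]^{N\times M}$ with $\sum_i x_{ij}\le s_j$ for all $j$. AMO-EG returns an allocation maximizing
$$\sum_i\log(v_i\cdot x_i),$$
with ties broken arbitrarily. The **Nash utilities** $u_i=v_i\cdot x_i$ are positive and unique.

A market has **rank $d$** if $v_{ij}=\theta_i\cdot\psi_j$ for some $\theta_i,\psi_j\in\mathbb R^d$. We call $\theta_i$ the type of $i$. A **mechanism** maps reported valuations $v$ to an allocation $y(v)$. We identify a randomized mechanism with its expected allocation.

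**Definition 1.** The **gain** and the **shortfall** of buyer $i$ at profile $v$ are
$$g_i=\sup_{v_i'}\frac{v_i\cdot y_i(v_i',v_{-i})-v_i\cdot y_i(v)}{u_i},\qquad \ell_i=\max\Big\{0,\;1-\frac{v_i\cdot y_i(v)}{u_i}\Big\}.$$

AMO-EG has no shortfall, and its gain is the quantity that Kroer and Peysakhovich search for in their experiments. A mechanism that ignores the reports has no gain, so a lower bound must involve both quantities.

### 3.1 Strategy Proofness in Low Rank Markets

We begin with a guarantee that needs no twins, no distribution and no bound on the values.

**Theorem 1.** *Let $d\ge2$ and $0<\epsilon\le1$. Under AMO-EG, in every rank $d$ market at most*
$$O_d\big((s+1/\epsilon)\,\epsilon^{-(d-1)/2}\big)$$
*buyers have gain above $\epsilon$. The average gain is $O_{d,s}(N^{-2/(d+1)})$. For $d\ge4$ it is $O_d\big(N^{-2/(d+1)}+(s/N)^{2/(d-1)}\big)$.*

All proofs are in the Appendix, and here we give only intuition. AMO-EG acts like an auction in which buyer $i$ bids $v_{ij}/u_i$ on item $j$. In low rank, most buyers face about $s+1/\epsilon$ nearly equal or stronger rivals on every item. The AMO constraint stops at most $s$ of them, and one misreport can noticeably lower the bids of only about $1/\epsilon$. Some rival remains to hold the price up.

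Our main theorem says that this rate cannot be improved.

**Theorem 2.** *There are absolute constants $c_0>0$ and $N_0$ such that the following holds whenever $d\ge2$, $N\ge N_0$ and $s\le N^{2/(d+1)}$. Put $\epsilon=c_0N^{-2/(d+1)}$. There are $2N$ items of supply $s$ and a finite type set $\Theta\subset\mathbb R^d_+$, with all values in $[1/2,2]$, for which every mechanism satisfies at least one of the following.*

1. *At some profile in $\Theta^N$, some buyer has shortfall above $\epsilon$.*
2. *At some profile in $\Theta^N$ where everyone has at least $s+1$ exact twins (other buyers of the same type), at least $N/32$ buyers have gain at least $\epsilon$.*

It would not be enough to manipulate AMO-EG, since another mechanism could deliver the same utilities through different bundles. We therefore argue about utilities alone. Under a truthful mechanism a buyer's utility is convex in her type. We build a submarket of about $4t$ buyers in which Nash utility violates convexity by order $1/t$. A mechanism could repair this by subsidizing a buyer, but she has $t$ twins who need the same subsidy. About $t^{(d-1)/2}$ such submarkets fit into rank $d$, which gives $N\approx t^{(d+1)/2}$.

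### 3.2 Random Low Rank Markets

Now fix the items and draw types i.i.d. from a distribution on a compact set $\Theta\subset\mathbb R^d$. The market is **$R$-bounded** if all possible values lie in $[v^\downarrow,Rv^\downarrow]$ for some $v^\downarrow>0$. Strategy proofness in the large concerns a buyer who chooses her report knowing only her own type.

**Definition 2.** The **interim gain** of buyer $i$ with type $\theta$ is
$$\hat g_i(\theta)=\sup_{v_i'}\frac{\mathbb E[\,v_i\cdot y_i(v_i',v_{-i})-v_i\cdot y_i(v)\mid\theta_i=\theta\,]}{\mathbb E[\,u_i\mid\theta_i=\theta\,]}.$$

The markets of Theorem 2 depend on exact head counts. With random buyers, the term $N^{-2/(d+1)}$ goes away.

**Theorem 3.** *Let $d\ge6$. Under AMO-EG, in every $R$-bounded random market of rank $d$, both $\mathbb E g_i$ and $\mathbb E\hat g_i(\theta_i)$ are $O_{d,R}\big((s/N)^{2/(d-1)}\big)$.*

The other term remains, even for mechanisms that approximate Nash utilities only on average.

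**Theorem 4.** *For each $d\ge4$ there is $c_d>0$ such that the following holds for all sufficiently large $N$ and all $s\le c_dN$. There are at most $4N$ items of supply $s$ and a finitely supported distribution on $\mathbb R^d_+$, with all values in $[1/2,2]$, for which every mechanism has*
$$\frac1N\sum_i\mathbb E\big[\ell_i+\hat g_i(\theta_i)\big]\;\ge\;c_d\,\min\Big\{1,\frac{s}{\log N}\Big\}\Big(\frac sN\Big)^{2/(d-1)}.$$

In this construction all buyers have the same Nash utility with high probability. Efficiency requires that a buyer who mildly prefers a certain item usually receives a full unit of it. A buyer who strongly prefers that item then profits by claiming to prefer it mildly.

### 3.3 Optimality of AMO-EG

Consider all rank $d$ markets with $N$ buyers and supplies at most $s$. Define the **error** of a mechanism as its largest individual shortfall on this class plus its largest average gain on this class.

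**Corollary 1.** *For fixed $d\ge4$, large $N$ and $s\le c_dN$, the least possible error is*
$$\Theta_d\big(N^{-2/(d+1)}+(s/N)^{2/(d-1)}\big).$$
*For fixed $d\ge2$ and fixed $s$ it is $\Theta(N^{-2/(d+1)})$. AMO-EG attains both rates.*

The constants in Theorem 2 do not depend on $d$, so we can also say how low the rank has to be.

**Corollary 2.** *Fix $s$ and let $d=d(N)\ge2$. If $d=o(\log N)$, the error of AMO-EG tends to zero. Otherwise no mechanism has error tending to zero.*

### 3.4 Generality of these Results

The upper bounds allow arbitrary misreports. The lower bounds use only misreports within the type set, so they already hold for low rank deviations.

The lower bounds are worst-case statements. Their items and type distributions depend on $N$, and we claim no lower bound for one fixed continuous distribution. The upper bounds concern most buyers or the average buyer. We treat AMO constraints on single items only, and not the constraint groups that Kroer and Peysakhovich also consider.

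## 4 Conclusion

We have found the worst-case rate at which AMO-EG becomes strategy proof in markets of fixed rank and bounded supply, and its dependence on supply for rank at least four. A mechanism can improve on this rate only by giving some buyer a shortfall of the same order.

Several questions are left open. Can the logarithm be removed from Theorem 4? What is the rate in random markets of rank at most five? Can an exactly truthful mechanism attain the error in Corollary 1?

## References

- P. Agarwal, S. Har-Peled and K. Varadarajan. Geometric approximation via coresets. *Combinatorial and Computational Geometry*, MSRI Publications 52, 2005.
- P. Agarwal, S. Har-Peled and H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry*, 2008.
- M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica*, 1984.
- E. Azevedo and E. Budish. Strategy-proofness in the large. *Review of Economic Studies*, 2019.
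- X. Bei, B. Tao, J. Wu and M. Yang. The incentive guarantees behind Nash welfare in divisible resources allocation. arXiv:2308.08903, 2023.
- N. Chen, X. Deng, H. Zhang and J. Zhang. Incentive ratios of Fisher markets. *ICALP*, 2012.
- L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.
- R. Cole, V. Gkatzelis and G. Goel. Mechanism design for fair division. *EC*, 2013.
- R. Cole and Y. Tao. Large market games with near optimal efficiency. *EC*, 2016.
- V. Conitzer et al. Pacing equilibrium in first-price auction markets. *EC*, 2019.
- F. Echenique, A. Erlanson and A. Vakarova. Fairness and incentives in combinatorial assignment. arXiv:2611.31557, 2026.
- J. Garg, Y. Tao and L. Végh. Approximating competitive equilibrium by Nash welfare. *SODA*, 2025.
- C. Kroer and A. Peysakhovich. Scalable fair division for 'at most one' preferences. arXiv:1909.10925, 2019.
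- T. Nguyen. What makes a market large? arXiv:2612.06241, 2026.
- D. J. Roberts and A. Postlewaite. The incentives for price-taking behavior in large exchange economies. *Econometrica*, 1976.
- J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.
- M. Satterthwaite and S. Williams. The optimality of a simple market mechanism. *Econometrica*, 2002.
- T. Tröbst and V. Vazirani. Cardinal-utility matching markets: the quest for envy-freeness, Pareto-optimality, and efficient computability. arXiv:2402.08851, 2024.

## Appendix A: Gain Bounds for AMO-EG

Throughout the Appendix $n=d-1$. Call $b_{ij}=v_{ij}/(v_i\cdot x_i)$ the **bid** of $i$ on $j$. By the KKT conditions, an allocation $x$ with positive utilities solves AMO-EG if and only if there are prices $p\ge0$ with
$$x_{ij}<1\Rightarrow b_{ij}\le p_j,\qquad x_{ij}>0\Rightarrow b_{ij}\ge p_j,\qquad p_j>0\Rightarrow\sum_i x_{ij}=s_j.\tag{1}$$

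### A.1 Helper lemmas

The first lemma collects standard facts. Parts (c) and (d) are the factor-two bounds on incentives and envy (see Tröbst and Vazirani, 2024; Garg et al., 2025).

**Lemma 1.** *Let $(x,p)$ satisfy (1).*

- *(a) $p\cdot x_i\le1$.*
- *(b) Every allocation $y$ satisfies $b_{ij}(y_{ij}-x_{ij})\le p_j(y_{ij}-x_{ij})$ and $\sum_i v_i\cdot y_i/u_i\le N$.*
- *(c) Under AMO-EG, $g_i\le1$.*
- *(d) In an $R$-bounded market, $u_k\le2Ru_i$ for all $i,k$.*

*Proof.* (a) By (1), $p\cdot x_i\le b_i\cdot x_i=1$.

(b) If $y_{ij}>x_{ij}$ then $b_{ij}\le p_j$, and if $y_{ij}<x_{ij}$ then $b_{ij}\ge p_j$. Sum over $i,j$ and use that items with positive price sell out.

(c) Let $x'$ be the outcome after a misreport by $i$, and put $r_k=v_k\cdot x_k'/u_k$. Part (b) in the true market gives $\sum_k r_k\le N$. In the reported market it gives $\sum_{k\ne i}1/r_k\le N$. Adding these and using $r_k+1/r_k\ge2$ gives $r_i\le2$.

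(d) Splitting items by whether $x_{ij}=1$ gives $b_i\cdot x_k\le b_i\cdot x_i+p\cdot x_k\le2$. Hence $u_k\le R\,v_i\cdot x_k\le2Ru_i$. ∎

Next we bound one buyer's influence on the others. This is a quantitative form of the monotonicity of pacing multipliers (Conitzer et al., 2019; Kroer and Peysakhovich, 2019).

**Lemma 2.** *Let $(x,p)$ and $(x',p')$ solve two markets that differ only in buyer $i$. She may be absent from the first, in which case $x_i=0$. For $\delta\ge0$ let $S=\{k\ne i:u_k'>(1+\delta)u_k\}$. Then*
$$\sum_{k\in S}(u_k'/u_k-1)\le p\cdot x_i.$$
*In particular $|S|<1/\delta$ when $\delta>0$, and $S$ is empty if $i$ is absent from the first market.*

*Proof.* Fix $j$ and put $\Delta_k=x'_{kj}-x_{kj}$ and $S_j=\{k\in S:v_{kj}>0\}$. By Lemma 1(b),
$$\sum_{k\in S}b_{kj}\Delta_k\le p_j\sum_{k\in S_j}\Delta_k.$$
It suffices to bound the right side by $p_jx_{ij}$ and sum over $j$. We may assume that $p_j>0$ and that $\Delta_k>0$ for some $k\in S_j$.

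Suppose $\Delta_l<0$ for some $l\notin S_j\cup\{i\}$. Since $x_{lj}>0$ and $x_{kj}<1$, we have $b_{lj}\ge b_{kj}>0$. Thus $v_{lj}>0$, and so $l\notin S$. Since $x'_{kj}>0$ and $x'_{lj}<1$, we have $b'_{kj}\ge b'_{lj}$. This contradicts
$$b'_{kj}<\frac{b_{kj}}{1+\delta}\le\frac{b_{lj}}{1+\delta}\le b'_{lj}.$$
So there is no such $l$. As $j$ sells out in $x$, it follows that $\sum_{k\in S_j}\Delta_k\le-\Delta_i\le x_{ij}$. ∎

We use the kernel theorem (see Agarwal et al., 2005): for $0<\eta<1$, every finite $X\subset\mathbb R^d$ has a subset of size $O_d(\eta^{-n/2})$ whose width in each direction is at least $1-\eta$ times that of $X$.

**Lemma 3.** *For $0<\delta\le1$ there is a number $\nu_d(\delta)$, which is $O_d(\delta^{-n/2})$ and at most $(5/\delta)^d$, with the following property. In a rank $d$ market, for any integer $L\ge1$, all but $L\nu_d(\delta)$ buyers $i$ have, for every item $j$, at least $L$ other buyers $k$ with $(1+\delta)b_{kj}\ge b_{ij}$.*

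*Proof.* Given any set of buyers, let $X$ consist of their vectors $\pm\theta_k/u_k$. The width of $X$ along $\psi_j$ is twice their highest bid on $j$. A kernel with $\eta=\delta/(1+\delta)$ therefore yields $O_d(\delta^{-n/2})$ buyers whose highest bid on every item is within a factor $1+\delta$ of the highest in the set.

Alternatively, take a maximal $\eta$-separated subset of $X$ in the norm whose unit ball is $\operatorname{conv}X$. It has the same property, and by comparing volumes its size is at most $(1+2/\eta)^d\le(5/\delta)^d$.

Remove the smaller of these two sets of buyers, and do so $L$ times in all. Each remaining buyer has, for every item, a suitable $k$ in each removed set. ∎

### A.2 Proof of Theorem 1

Put $\delta=\epsilon/3$ and $L=s+\lceil1/\delta\rceil$. Let $i$ satisfy the conclusion of Lemma 3, and let $(x',p')$ be the solution after any misreport by $i$.

Fix an item $j$ and consider her $L$ rivals on it. At most $s$ have $x'_{kj}=1$. By Lemma 2, fewer than $1/\delta$ have $u_k'>(1+\delta)u_k$. Some rival $k$ has neither property, so
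$$p_j'\ge b'_{kj}\ge\frac{b_{kj}}{1+\delta}\ge\frac{b_{ij}}{(1+\delta)^2}.$$
By Lemma 1(a), $v_i\cdot x_i'/u_i\le(1+\delta)^2\,p'\cdot x_i'\le1+\epsilon$. Hence
$$\#\{i:g_i>\epsilon\}\le(s+\lceil3/\epsilon\rceil)\,\nu_d(\epsilon/3).\tag{2}$$

Since $g_i\le1$, the average gain is at most $O_d(1)$ times
$$\int_0^1\min\{1,\epsilon^{-(d+1)/2}/N\}\,d\epsilon+\int_0^1\min\{1,s\epsilon^{-n/2}/N\}\,d\epsilon.$$
The first integral is $O(N^{-2/(d+1)})$. For $d\ge4$ the second is $O((s/N)^{2/n})$. For $d\le3$ it is $O(s\log N/N)$, which is of lower order when $s$ is fixed. ∎

### A.3 Proof of Theorem 3

We use the following consequence of Bronshtein's entropy bound (Chizat et al., 2020, proof of Theorem 2). Let $n\ge5$, let $\mu$ be a distribution on a ball of radius $\rho$ in $\mathbb R^n$, and let $\mu_m$ be the empirical distribution of $m$ samples. Then
$$\mathbb E\sup_\phi\Big|\int\phi\,d(\mu-\mu_m)\Big|=O_{n,\rho,\Lambda}(m^{-2/n}),\tag{3}$$
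where $\phi$ ranges over the convex $\Lambda$-Lipschitz functions on the ball.

Constants below depend on $d$ and $R$. By Lemma 1(c) we may assume $N\ge s+2$ when bounding $\mathbb Eg_i$, and we take $i=N$. Solve the market without buyer $N$. Let $u_k^-$ be its utilities and $q_j$ its $(s+1)$-st highest bid on $j$. Define
$$\Phi(\theta)=\max_j\theta\cdot\psi_j/q_j.$$

By Lemma 2, no other buyer's bid falls when buyer $N$ enters, whatever she reports. One of the $s+1$ former highest bidders on $j$ holds less than a unit, so the new price is at least $q_j$. By Lemma 1(a), the true utility of buyer $N$ is then at most $\Phi(\theta_N)$. Write $\operatorname{avg}$ for the average over $k<N$. Since $\mathbb E\log u_k=\mathbb E\log u_N$,
$$\mathbb E\log(1+g_N)\le\mathbb E\big[\log\Phi(\theta_N)-\operatorname{avg}\log\Phi(\theta_k)\big]+\mathbb E\operatorname{avg}\log\frac{\Phi(\theta_k)}{u_k^-}+\mathbb E\operatorname{avg}\log\frac{u_k^-}{u_k}.$$

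*First term.* Put $\hat\theta=\theta/(\theta\cdot\psi_1)$ and $D=\operatorname{conv}\{\hat\theta:\theta\in\Theta\}$, which has dimension at most $n$. By John's theorem we can choose coordinates on its affine hull so that $D$ contains the unit ball and lies in the ball of radius $n$. Each $f_j(\hat\theta)=\hat\theta\cdot\psi_j$ is affine with values in $[1/R,R]$ on $D$, so its gradient has norm at most $R$. Thus $\log f_j$ is $R^2$-Lipschitz with Hessian at least $-R^4I$. It follows that
$$\phi_q=\max_j(\log f_j-\log q_j)+\tfrac12R^4\|\cdot\|^2$$
is convex and $(R^2+nR^4)$-Lipschitz on $D$. It extends to $\mathbb R^n$ with both properties.

The difference $\log\Phi(\theta)-\phi_q(\hat\theta)$ does not depend on $q$, so it contributes zero in expectation. As $\theta_N$ is independent of $q$, (3) bounds the first term by $O(N^{-2/n})$.

*Second term.* The ratio $\Phi(\theta_k)/u_k^-$ is the largest ratio of $k$'s bid to $q_j$. It is at most $2R^2$ by Lemma 1(d). By Lemma 3 with $L=s+1$, it exceeds $1+\delta$ for only $O(s\delta^{-n/2})$ buyers, for each $\delta\le1$. Integrating as in A.2 bounds the term by $O((s/N)^{2/n})$.

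*Third term.* Lemma 1(b) gives $\sum_{k<N}u_k^-/u_k\le N$. By concavity the term is at most $\log\frac N{N-1}$.

Since $g_N\le2\log(1+g_N)$ on $[0,1]$, the bound on $\mathbb Eg_N$ follows.

Finally, AMO-EG always allocates $Q=\sum_j\min\{s_j,N\}$ units. By Lemma 1(d), every $u_i$ lies between $v^\downarrow Q/(2RN)$ and $2R^2v^\downarrow Q/N$. Hence, for every mechanism,
$$\hat g_i(\theta)\le4R^3\,\mathbb E[g_i\mid\theta_i=\theta].\tag{4}$$
This gives the interim bound. ∎

## Appendix B: Lower Bounds

Both constructions place buyers and items in $\mathbb R^n_+$ and use the standard lifting to a paraboloid. For locations $a,c$ and a number $\kappa\ge0$, put
$$P(c)=1+\|c\|^2,\qquad\psi(c)=\frac{(1,c)}{P(c)},\qquad\theta(a,\kappa)=(1+\kappa-\|a\|^2,\;2a).$$
These vectors lie in $\mathbb R^d_+$ when $\|a\|\le1$, and
$$\theta(a,\kappa)\cdot\psi(c)=1-\frac{\|a-c\|^2-\kappa}{P(c)}.\tag{5}$$
We write $U_i=v_i\cdot y_i(v)$ for the utility under the mechanism being considered.

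### B.1 A market where Nash utility is not convex

Put $t=\lceil133^2N^{2/(d+1)}\rceil$, $h=t^{-1/2}$ and $K=\lfloor N/(4t+1)\rfloor$. Choose $N_0$ so that $K\ge1$ for all $d\ge2$.

A unit ball in $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. A maximal $8h$-separated subset of the cube $[0,1/(4\sqrt n)]^n$ therefore has at least
$$(133h)^{-n}\ge N^{n/(n+2)}\ge K$$
points. We build one submarket at each of $K$ such points.

**Values.** At base point $c$ write $c(r)=c+rhe_1$. There are four goods $G_r=\psi(c(r))$ for $r=0,2,4,6$, and three types $T_r=\theta(c(r),h^2)$ for $r=1,3,5$. All norms and distances are at most $1/2$, so $P\le5/4$.

Type $T_r$ values $G_{r-1}$ and $G_{r+1}$ at $1$. Any other good, in any submarket, lies at a distance $\rho h$ with $\rho\ge3$. By (5), she values it between $3/4$ and $1-\frac45(\rho^2-1)/t$.

Let $\alpha=3/(8t)$. Let $f$ be the affine function of the first coordinate with $f(c(2))=\alpha P(c(2))$ and $f(c(4))=-\alpha P(c(4))$. Let $w\in\mathbb R^d$ be its coefficient vector, so that $w\cdot\psi=f/P$. Define two more types,
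$$A=T_3+w,\qquad B=T_3-w.$$
Type $A$ values $(G_2,G_4)$ at $(1+\alpha,1-\alpha)$, and type $B$ at $(1-\alpha,1+\alpha)$.

At distance $\rho h\ge h$ from $c(3)$ we have $|f|\le\frac54\alpha\rho\le\rho/(2t)$. So each of the five types values every good other than her two adjacent ones between $1/2$ and $1-4/t$. The only nonzero entries of $w$ are its first two, of size at most $h/4$ and $h/2$. The corresponding entries of $T_3$ are at least $3/4$ and $6h$, so $A,B\in\mathbb R_+^d$. Let $\Theta$ contain these five types for every submarket.

**Buyers and supplies.** A submarket has $m\ge t$ buyers of type $T_1$, $m'\ge t$ of type $T_5$, and $t$ each of types $A$ and $B$. It also has one **pivot**, whose type is $A$, $B$ or $T_3$. Choose the numbers $m,m'$ so that there are $N$ buyers in all.

The goods $G_0,G_2,G_4,G_6$ consist of $2m$, $2t+1$, $2t+1$ and $2m'$ identical items of supply $s$. This makes $2N$ items. We measure quantities and utilities in lots of $2s$ units, so the four supplies are $m$, $t+\frac12$, $t+\frac12$ and $m'$.

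**Lemma 4.** *Whatever the types of the other pivots, a pivot's Nash utility is $1$ if her type is $T_3$, and at most $1-1/(10t)$ if her type is $A$ or $B$.*

*Proof.* We give prices per lot at which all goods sell and each buyer spends $1$ on goods with her best ratio of value to price. Each buyer holds less than two lots, and spreads each good evenly over its at least $2t$ items. As $t>2s$, no AMO constraint binds, and (1) follows.

If the pivot has type $T_3$, price all four goods at $1$. The types $T_1,A,B,T_5$ buy $G_0,G_2,G_4,G_6$ respectively. The pivot buys half a lot each of $G_2$ and $G_4$.

If the pivot has type $A$, price $G_0$ at $1$, price $G_2$ at $p^+$, and price $G_4$ and $G_6$ at $p^-$, where
$$p^+=\frac{t+1}{t+1/2},\qquad p^-=\frac{t+m'}{t+m'+1/2}\ge\frac{4t}{4t+1}.$$
The $T_1$ buyers take $G_0$, and the $t+1$ buyers of type $A$ take $G_2$. The $B$ buyers take $t/p^-\le t+\frac14$ lots of $G_4$. The $T_5$ buyers take the rest of $G_4$ and all of $G_6$. Among adjacent goods the choices of $T_1$, $B$ and $T_5$ are clearly optimal. So is that of $A$, because
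$$\frac{p^+}{p^-}\le\frac{2t+2}{2t+1}\cdot\frac{4t+1}{4t}\le1+\frac3{4t}\le\frac{1+\alpha}{1-\alpha}.$$
The case of a pivot of type $B$ is symmetric.

In all cases prices are at least $1-1/(4t)$ and utilities are at least $1-1/(2t)$. So nobody wants a good that she values at $1-4/t$ or less. Finally, a pivot of type $A$ or $B$ has utility
$$\frac{1+\alpha}{p^+}\le1+\frac3{8t}-\frac1{2t+2}\le1-\frac1{10t}.\qquad∎$$

### B.2 Proof of Theorem 2

Let $\eta=1/(1000t)$, and choose $c_0$ so that $\epsilon\le\eta$. Suppose that no shortfall exceeds $\epsilon$.

Draw a random profile $v$ by assigning the $N$ roles to the buyers uniformly at random, and making each pivot $A$ or $B$ by an independent fair coin. Everyone has at least $t-1\ge s+1$ exact twins.

Call a buyer **crowded** if she has the same type as the pivot of her submarket. There are $K(t+1)\ge N/8$ crowded buyers. Call a buyer **subsidized** if $U_i>(1+32\eta)u_i$. The numbers $U_i/u_i-1+\eta$ are nonnegative, and by Lemma 1(b) they sum to at most $\eta N$. So at most $N/33$ buyers are subsidized, which is less than a quarter of the number of crowded buyers.

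Let $i$ be the pivot of a uniformly random submarket. Conditional on $v$, she is uniform among the crowded buyers, so she is subsidized with probability at most $1/4$. Let $v^A,v^B,v^T$ be the profiles obtained by setting her type to $A,B,T_3$. Given $i$ and $v_{-i}$, the profile $v$ is equally likely to be $v^A$ or $v^B$. Hence with probability at least $1/2$ she is subsidized at neither.

Suppose this happens. By Lemma 4, her bundle at $v^T$ is worth at least $1-\eta$ to type $T_3$. Since $T_3=(A+B)/2$, it is worth at least $1-\eta$ to one of $A$ and $B$. At the corresponding profile $u_i\le1-100\eta$, so reporting $T_3$ gives
$$g_i\ge\frac{1-\eta}{1-100\eta}-(1+32\eta)\ge\eta.$$

Thus $g_i\ge\eta$ at $v$ with probability at least $1/4$. So at some profile a quarter of the crowded buyers, and hence at least $N/32$ buyers, have gain at least $\epsilon$. ∎

### B.3 A random market with equal Nash utilities

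Now $n\ge3$. Let $C$ be a large constant depending on $d$. Let $m$ be the largest power of two with
$$t:=N/m^n\ge C(s+\log N).$$
For small $c_d$ and large $N$ we have $m\ge2$, and $t<2^nC(s+\log N)$. Put $K=m^n$, $h=1/(8m\sqrt n)$ and $\alpha=h^2/36$. The **cells** are the $K$ points of the grid $\{0,2h,\dots,2(m-1)h\}^n$. Write $\mathbf 1$ for the all-ones vector.

**Types.** Cell $c$ has three local types $(c,z)$ for $z=0,1,2$. They are
$$\theta(a_z,\|a_z-c\|^2)=(1+\|c\|^2-2a_z\cdot c,\;2a_z),\qquad a_z=c+\tfrac{3+z}6h\mathbf 1.$$
Note that these vectors are affine in $z$. Each grid edge has a **bridge** type $\theta(a,h^2)$, where $a$ is its midpoint.

Each bridge has probability $1/(2nK)$. Each of the types $(c,1)$ and $(c,2)$ has probability $\pi=s/(8N)$. Type $(c,0)$ gets the probability that brings the total for cell $c$ to $1/K$, counting half of each incident bridge. This is at least $1/(4K)$.

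**Items.** Cell $c$ has $J=\lceil3t/s\rceil$ **staples** with vector $\psi(c)$. It also has one **prize** with vector $(1,c+\xi)/Z_c$, where
$$\xi=\frac h{6n}\mathbf 1,\qquad Z_c=P(c)+2a_0\cdot\xi.$$
All supplies are $s$, and the total supply $Q=K(J+1)s$ lies in $[3N,3.5N]$. All locations have norm at most $1/4$, and $\kappa\le1/16$. So every value is a ratio of two numbers in $[15/16,19/16]$, and lies in $[1/2,2]$.

**Lemma 5.** *The staples of $c$ are worth $1$ to its local types and its incident bridges. Type $(c,z)$ values the prize of $c$ at $1+z\alpha_c$, for some $\alpha_c\in[\alpha,2\alpha]$. All other values are at most $1$.*

*Proof.* For a type $\theta(a,\kappa)$ put $D=\|a-c\|^2-\kappa$. She values the staples of $c$ at $1-D/P(c)$ and its prize at
$$1+\frac1{Z_c}\Big(\frac h{3n}\mathbf 1\cdot(a-a_0)-D\Big).$$
For type $(c,z)$ we have $D=0$, and the claim holds with $\alpha_c=h^2/(18Z_c)$. For an incident bridge, $D=0$ and $\mathbf 1\cdot(a-a_0)\le h-nh/2<0$.

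For any other type let $\tilde c$ be her own cell, or for a bridge the endpoint nearer to $c$. Put $\Delta=c-\tilde c\ne0$, so that $D=\|\Delta\|^2-2(a-\tilde c)\cdot\Delta$. Nonzero entries of $\Delta$ have size at least $2h$. For a local type, the entries of $a-\tilde c$ have size at most $5h/6$. For a bridge, $(a-\tilde c)\cdot\Delta\le0$. In both cases $D\ge\frac h3\|\Delta\|_1$. Also
$$\mathbf 1\cdot(a-a_0)\le\|\Delta\|_1+nh/3\le n\|\Delta\|_1.$$
So both values are at most $1$. ∎

Let $H_c$ be $\alpha_c$ times the sum of the $s$ largest indices $z$ among the local buyers of $c$, or of all their indices if there are fewer than $s$. Put
$$W=Q+\sum_cH_c,\qquad\bar u=W/N.$$
By Lemma 5, no allocation has total utility above $W$. Since $0\le H_c\le4\alpha s$, we have $\bar u\in[3,4]$.

**Lemma 6.** *With probability at least $1-N^{-3}$, every Nash utility equals $\bar u$.*

*Proof.* Let $N_c$ count the local buyers of $c$ plus half the buyers on its incident bridges. For a set $B$ of cells, $\sum_{c\in B}N_c$ is a sum of $N$ i.i.d. variables in $[0,1]$, with total mean $t|B|$. By Bernstein's inequality and a union bound, for large $C$ the following hold with probability at least $1-N^{-3}$.

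- Every bridge has at least $t/(4n)$ buyers, and every type $(c,0)$ has at least $s$.
- Every dyadic cube $B$ of cells satisfies $\big|\sum_{c\in B}N_c-t|B|\big|\le10\sqrt{t|B|\log N}$.

On this event we construct an allocation that gives everyone utility $\bar u$. It has the largest possible total utility, so by the AM–GM inequality it solves AMO-EG.

Let each local buyer demand utility $\bar u$ from her cell, and let each bridge buyer demand $\bar u/2$ from each endpoint. Cell $c$ can provide $W_c=(J+1)s+H_c$. The excess demands $r_c=\bar uN_c-W_c$ sum to zero. Since $\bar ut$ is the average of the $W_c$, we have $|\bar ut-W_c|\le4\alpha s\le s/m$. So the average of $r$ over a dyadic cube of side $2^k$ has size at most
$$A_k=40\sqrt{t\log N}\,2^{-nk/2}+s/m.$$

We now route the excess along grid edges. Let $r^{(k)}$ be $r$ averaged over dyadic cubes of side $2^k$, so that
$$r=\sum_{0\le k<\log_2m}\big(r^{(k)}-r^{(k+1)}\big).$$
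Inside a dyadic cube of side $2^{k+1}$, group together the $2^n$ cells that have the same position in their subcubes. On each group the $k$-th summand adds to zero, and its entries have size at most $2A_k$. The group forms the corners of a cube, and we route the summand along a spanning tree of that cube's edges.

Each tree edge is a straight grid path carrying at most $2^{n+1}A_k$, and each grid edge lies on at most $2^k$ such paths. Adding the levels gives a flow with net outflow $r_c$ at each cell. Because $n\ge3$, its size on any edge is at most
$$\sum_k2^{k+n+1}A_k=O_d\big(\sqrt{t\log N}+s\big),$$
which is below $t/(4n)$ for large $C$.

The buyers on each bridge demand at least $3t/(8n)$ from each endpoint. They can therefore shift their demand according to this flow, after which cell $c$ faces demand exactly $W_c$. Give its prize to the $s$ local buyers with the largest $z$, each of whom values it below $\bar u$. Meet the remaining demand, which is exactly $Js$, with staples. Each buyer spreads at most $4$ units from a cell over its $J\ge4$ staples, so the AMO constraints hold. ∎

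### B.4 Proof of Theorem 4

Let $I_z$ be the set of local buyers with index $z$. For each buyer put
$$\sigma_i=\sum_j(v_{ij}-1)y_{ij}=\sigma_i^+-\sigma_i^-,$$
where $\sigma_i^+$ collects the positive terms. By Lemma 5, $\sigma_i^+$ comes only from a local buyer's own prize.

Call $i\in I_1$ **secure** if her cell has at most $s$ buyers in $I_1\cup I_2$. Let $Y$ be the number of secure buyers. Since at most $Q$ units are allocated,
$$W-\sum_iU_i\ge\sum_c\Big(H_c-\sum_{i\text{ local to }c}\sigma_i^+\Big)+\sum_i\sigma_i^-.$$
Each bracket is nonnegative. In a cell with a secure buyer, the bracket is the sum of the nonnegative terms $z_i\alpha_c-\sigma_i^+$ over its local buyers. Therefore
$$\sum_{i\in I_1}\sigma_i\ge\alpha Y-\sum_i(\bar u-U_i).\tag{6}$$

The local types are affine in $z$, and type $(c,0)$ values nothing above $1$. So an item worth $v$ to type $(c,1)$ is worth at least $2v-1$ to type $(c,2)$. The bundle of a buyer $i$ of type $(c,1)$ is thus worth at least $U_i+\sigma_i$ to type $(c,2)$.

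Let $\Gamma_{ic}$ be the expected increase in utility when buyer $i$ has type $(c,2)$ and reports $(c,1)$. Types are independent, and both of these types have probability $\pi$. Using (6),
$$\begin{aligned}\pi\sum_{i,c}\Gamma_{ic}&\ge\mathbb E\Big[\sum_{i\in I_1}(U_i+\sigma_i)-\sum_{i\in I_2}U_i\Big]\\&\ge\alpha\,\mathbb EY+\mathbb E\big[\bar u(|I_1|-|I_2|)\big]-\mathbb E\sum_i\big(|\bar u-U_i|+\bar u-U_i\big).\end{aligned}$$

We bound the three terms in turn.

1. A buyer in $I_1$ shares her cell with at most $s/4$ other buyers of $I_1\cup I_2$ in expectation. By Markov's inequality she is secure with probability at least $3/4$. So $\mathbb EY\ge\frac34\pi NK$.
2. Changing one type from $(c,1)$ to $(c,2)$ raises $\bar u$ by at most $2\alpha/N$. So the second term is at least $-2\alpha\pi K$.
3. The last sum equals $2\sum_i\max\{0,\bar u-U_i\}$. It is always at most $8N$, and on the event of Lemma 6 it is at most $8\sum_i\ell_i$.

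We have $\pi NK=sK/8$, and $sK\alpha$ is bounded below by a positive constant depending on $d$. For large $N$ it follows that
$$\pi\sum_{i,c}\Gamma_{ic}\ge\frac{sK\alpha}8\Big(\frac34-\frac2N\Big)-8\sum_i\mathbb E\ell_i-\frac8{N^2}\ge\frac{sK\alpha}{16}-8\sum_i\mathbb E\ell_i.$$

By Lemma 1(d) with $R=4$, every Nash utility is at most $8W/N\le32$. Interim gains are nonnegative, so the left side is at most $32\sum_i\mathbb E\hat g_i(\theta_i)$. Hence
$$\frac1N\sum_i\mathbb E\big[\ell_i+\hat g_i(\theta_i)\big]\ge\frac{s\alpha}{512\,t}.$$
Finally, $\alpha=(t/N)^{2/n}/(2304n)$, $t\ge s$, and $s/t=\Omega_d(\min\{1,s/\log N\})$. The theorem follows after decreasing $c_d$. ∎

### B.5 Proofs of Corollaries 1 and 2

The upper bounds in Corollary 1 are Theorem 1. If $s\le N^{2/(d+1)}$, then $N^{-2/(d+1)}$ is the larger of the two terms, and Theorem 2 gives error at least $c_0N^{-2/(d+1)}/32$. This covers fixed $s$ and large $N$. If $s>N^{2/(d+1)}$ and $d\ge4$, then $(s/N)^{2/(d-1)}$ is the larger term, and $s\ge\log N$ for large $N$. Theorem 4 and (4) then give the lower bound, since a worst case is at least an expectation.

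For Corollary 2, suppose first that $d=o(\log N)$. For each fixed $\epsilon$, (2) shows that at most $(s+\lceil3/\epsilon\rceil)(15/\epsilon)^d=o(N)$ buyers have gain above $\epsilon$. All gains are at most $1$, so the error of AMO-EG tends to zero.

Otherwise $d\ge\gamma\log N$ for some $\gamma>0$ and infinitely many $N$. For all large such $N$, Theorem 2 with unit supplies shows that every mechanism has error at least $c_0e^{-2/\gamma}/32$. ∎
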